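\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\X}{\mathrm{x}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Associative Memory in Firing Rate Networks:\\ Elementary Proofs of Storage and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firing rate networks with covariance-based synapses can hold sparse binary patterns as attractors. Betteti, Baggio, Bullo and Zampieri proved that, for a general monotone activation function, the rescaled patterns are equilibria, that a slope condition makes them locally stable, and that trajectories approach the set of equilibria when the activation is bounded. We give simpler proofs of these statements under the same hypotheses. The formula defining the synaptic matrix is already a spectral decomposition, from which both the equilibria and the required eigenvalue bound can be read. Local stability then follows by completing one square in the nonlinear dynamics, with no linearization and no case distinction. Global convergence follows by integrating one energy inequality. We also treat memories with a general common overlap, where one factor in the original stability criterion needs correcting.
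\end{abstract}

\section{Introduction}

The mathematical theory of associative memory grew from two ideas. One is to store patterns in a sum of outer products, which returns each pattern without interference when the patterns are orthogonal \citep{K72} and is then a multiple of a projector \citep{PGD85}. The other is to describe retrieval as the descent of an energy \citep{H82,CG83,H84}. Sparse $\{0,1\}$-valued patterns entered this picture through the subtraction of their mean activity \citep{TF88}, and the resulting covariance rule became the textbook design for \emph{firing rate} networks \citep[Section~7.4]{DA05}. \citet{BBBZ24} gave an exact treatment of this design for general activation functions. Their main result has three parts: the rescaled memories are equilibria, they are locally stable under a slope condition, and the network converges globally to its set of equilibria. We cite that work by the numbering of its November 2024 arXiv version.

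A separate line of research studies firing rate dynamics with tools from control and optimization. \citet{CGDRB23} prove contractivity for symmetric weights in a norm built from a matrix square root, and \citet{GPKB26} describe admissible norms by linear matrix inequalities. \citet{GDB24} prove that the cost decreases along proximal gradient dynamics, a class that includes symmetric firing rate networks with Lipschitz activation. \citet{RBBC26} use a Fenchel--Young gap as a Lyapunov function for asymmetric networks. All these results bound the slope of the activation between every pair of inputs. In the memory problem the activation is only continuous, and its slope is controlled at just two points.

This paper reproves the three parts of the result of \citet{BBBZ24}, without using any of their lemmas. (i) For the equilibria, we observe that the centered memories and the constant vector are orthogonal eigenvectors of the synaptic matrix. This replaces both a long expansion and the later computation of the spectrum through an auxiliary matrix. (ii) For local stability, we differentiate one explicit quadratic function. This replaces the Jacobian, a three-case lemma on its block structure, and Lyapunov's indirect method. (iii) For global convergence, we keep the original energy, but an averaging formula and an integration take the place of the theorems of Nagumo and LaSalle. The ingredients are classical, and we indicate their origin where they appear; our contribution is the shorter argument. The statements and the main ideas come first, and the proofs are collected in the Appendix, which also covers general overlaps.

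\medskip
Notation: We write $\one$ for the all-ones vector in $\real^n$, $I_n$ for the identity matrix, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. An italic $x_i$ is an entry of the state $x$, while the upright symbols $\X_s$ and $\I_s$ are fixed scalar rates and currents.

\section{The firing rate model and its memories}\label{sec:model}

We study the system
\begin{equation}\label{eq:FR}\tag{FR}
\dot x=-x+\Phi(Wx),\qquad x\in\real^n,
\end{equation}
under the two hypotheses of \citet{BBBZ24}.

\begin{assumption}[Activation function]\label{as:phi}
$\Phi(u)_i=\phi(u_i)$ for a continuous, non-negative and weakly increasing function $\phi\colon\real\to\real$.
\end{assumption}

\begin{assumption}[Prototypical memories]\label{as:mem}
For some $p\in(0,1)$, the vectors $\xi^1,\dots,\xi^P\in\{0,1\}^n$ satisfy $\one^\top\xi^\mu=pn$ for all $\mu$, and ${\xi^\mu}^\top\xi^\nu=p^2n$ for all $\mu\ne\nu$.
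\end{assumption}

Solutions of \eqref{eq:FR} need not be unique, and by a trajectory we mean any maximal solution. The trajectories considered below will be shown to be bounded, so they exist for all $t\ge0$.

\paragraph{Retrievable memories.}
Fix two currents $\I_0<\I_1$ whose rates $\X_0:=\phi(\I_0)$ and $\X_1:=\phi(\I_1)$ are distinct. For $s\in\real$ put
\[
\I_s:=s\I_1+(1-s)\I_0,\qquad \X_s:=s\X_1+(1-s)\X_0 .
\]
Since $\X_1>\X_0\ge0$, we have $\X_p>0$. The \emph{retrievable memories} and their target currents are
\begin{equation}\label{eq:targets}
\bar\xi^\mu:=\X_0\one+(\X_1-\X_0)\xi^\mu,\qquad
\bar u^\mu:=\I_0\one+(\I_1-\I_0)\xi^\mu .
\end{equation}
Because $\xi^\mu$ is binary, $\Phi(\bar u^\mu)=\bar\xi^\mu$. Hence $\bar\xi^\mu$ is an equilibrium as soon as $W\bar\xi^\mu=\bar u^\mu$.

\paragraph{Synaptic matrix.}
The \emph{covariance-based synaptic matrix} is
\begin{equation}\label{eq:W}
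W:=\frac{\alpha}{p(1-p)n}\sum_{\mu=1}^P(\xi^\mu-p\one)(\xi^\mu-p\one)^\top+\frac{\gamma}{n}\one\one^\top,
\qquad
\alpha:=\frac{\I_1-\I_0}{\X_1-\X_0}>0,\quad \gamma:=\frac{\I_p}{\X_p}.
\end{equation}

\section{Equilibria assignment through orthogonality}\label{sec:eq}

Assumption~\ref{as:mem} gives $\one^\top(\xi^\mu-p\one)=0$ and
\[
(\xi^\mu-p\one)^\top(\xi^\nu-p\one)={\xi^\mu}^\top\xi^\nu-p^2n=
\begin{cases}p(1-p)n,&\mu=\nu,\\ 0,&\mu\neq\nu.\end{cases}
\]
The vectors $q^0:=\one/\sqrt n$ and $q^\mu:=(\xi^\mu-p\one)/\sqrt{p(1-p)n}$ are therefore orthonormal, and \eqref{eq:W} is the spectral decomposition
\begin{equation}\label{eq:spectral}
W=\gamma\,q^0{q^0}^\top+\alpha\sum_{\mu=1}^Pq^\mu{q^\mu}^\top .
\end{equation}
Thus $W$ multiplies $\one$ by $\gamma$, multiplies each centered memory by $\alpha$, and vanishes on the orthogonal complement of these vectors. As $\alpha>0$, it follows that
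\begin{equation}\label{eq:bound}
y^\top Wy\le\max\{\alpha,\gamma\}\,\|y\|^2\qquad\text{for all }y\in\real^n .
\end{equation}
No other information on $W$ will be needed. Theorems~\ref{thm:eq}--\ref{thm:global} below contain Theorems~1--3 of \citet{BBBZ24}, in the same order.

\begin{theorem}[Memories are equilibria]\label{thm:eq}
Let Assumptions~\ref{as:phi} and~\ref{as:mem} hold, and let $W$ be given by \eqref{eq:W}. Then $W\bar\xi^\mu=\bar u^\mu$ for every $\mu$. In particular, every $\bar\xi^\mu$ is an equilibrium of \eqref{eq:FR}.
\end{theorem}

The two parameters act separately. The gain $\gamma$ turns the mean rate $\X_p$ into the mean current $\I_p$, and the gain $\alpha$ turns the rate difference $\X_1-\X_0$ into the current difference $\I_1-\I_0$.

\section{Stability analysis}

\subsection{On local stability without linearization}

\begin{theorem}[Local stability]\label{thm:local}
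In the setting of Theorem~\ref{thm:eq}, suppose that $\phi$ is differentiable at $\I_0$ and $\I_1$ and that
\begin{equation}\label{eq:stab}
\max\{\phi'(\I_0),\phi'(\I_1)\}\,\max\{\alpha,\gamma\}<1 .
\end{equation}
Then every $\bar\xi^\mu$ is locally exponentially stable, and hence locally asymptotically stable.
\end{theorem}

The proof takes a number $\kappa$ slightly larger than both slopes and differentiates
\begin{equation}\label{eq:V}
V(y):=\|y\|^2-\frac\kappa2\,y^\top Wy,\qquad y:=x-\bar\xi^\mu .
\end{equation}
The original argument inverts a diagonal matrix of slopes, and so must distinguish whether neither, one or both of them vanish. Here nothing is inverted.

\begin{remark}[Origin of $V$]
The function $V$ is $\frac12\|y\|^2$ plus the Bregman distance of the convex quadratic $\frac12x^\top(I_n-\kappa W)x$. Lyapunov functions of this form come from the study of continuous gradient projection and proximal gradient methods \citep{A94,B03,AA15}. The norm of \citet{CGDRB23} gives optimal contraction rates. We do not seek the optimal rate, and a weight that is affine in $W$ suffices.
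\end{remark}

\subsection{On global convergence by integration}

Let $\mathcal I:=\phi(\real)$, and let $g\colon\mathcal I\to\real$ be any right inverse of $\phi$, so that $\phi(g(z))=z$. The energy of the network is
\begin{equation}\label{eq:E}
E(x):=-\frac12x^\top Wx+\sum_{i=1}^n\int_{\X_0}^{x_i}g(z)\,\de z,\qquad x\in\mathcal I^n .
\end{equation}
\citet{BBBZ24} integrate from $0$, which changes $E$ by a constant whenever that integral is defined. A plateau of $\phi$ can make $g$ jump, so we let $\dot E$ denote the right derivative of $t\mapsto E(x(t))$. It agrees with the ordinary derivative wherever the latter exists.

\begin{theorem}[Global convergence]\label{thm:global}
In the setting of Theorem~\ref{thm:eq}, suppose that $\phi$ is bounded. Every trajectory with $x(0)\in\mathcal I^n$ stays in $\mathcal I^n$, satisfies $\dot E\le0$ for all $t\ge0$, and converges to the set of equilibria of \eqref{eq:FR}. The convergence also holds for every other initial state in $\real^n$.
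\end{theorem}

The proof shows that the energy decreases at least at the rate $R(x,Wx)$, where
\begin{equation}\label{eq:R}
R(x,u):=\sum_{i=1}^n\int_{x_i}^{\phi(u_i)}\bigl(u_i-g(z)\bigr)\,\de z .
\end{equation}
This rate is continuous even when $g$ is not, and it vanishes only at equilibria.

\begin{remark}[Origin of $R$]
The function $R$ is the Fenchel--Young gap that \citet{RBBC26} use as a Lyapunov function. The bound on $\dot E$ is the counterpart of the convexity estimate of \citet[proof of Theorem~2]{GDB24}. In the form used here it needs no Lipschitz condition on $\phi$.
\end{remark}

\section{Conclusion}

Equal sparsity and equal correlation say that the constant vector and the centered memories are orthogonal. Once this is used, storage reduces to matching two gains, and local stability to one algebraic identity. The identity also gives exponential convergence on an explicit ellipsoid around each memory. Beyond the equation $W\bar\xi^\mu=\bar u^\mu$, the stability arguments use only the symmetry of $W$ and an upper bound on its eigenvalues, so they apply to other symmetric designs as well.

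\section*{Appendix}

\subsection*{The equilibria assignment}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Write $\bar\xi^\mu=\X_p\one+(\X_1-\X_0)(\xi^\mu-p\one)$. By \eqref{eq:spectral},
\[
W\bar\xi^\mu=\gamma\X_p\one+\alpha(\X_1-\X_0)(\xi^\mu-p\one)=\I_p\one+(\I_1-\I_0)(\xi^\mu-p\one)=\bar u^\mu .\qedhere
\]
\end{proof}

\subsection*{The local estimate}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $\lambda:=\max\{\alpha,\gamma\}$ and choose $\kappa$ with $\max\{\phi'(\I_0),\phi'(\I_1)\}<\kappa<1/\lambda$. By monotonicity and the definition of the derivative, there is $\varepsilon>0$ such that
\[
0\le\frac{\phi(\I_j+h)-\phi(\I_j)}{h}\le\kappa\qquad\text{for }0<|h|\le\varepsilon,\quad j=0,1 .
\]
Let $y:=x-\bar\xi^\mu$ and $w:=\Phi(\bar u^\mu+Wy)-\Phi(\bar u^\mu)$. Since $W\bar\xi^\mu=\bar u^\mu$, the dynamics read $\dot y=w-y$. If $\|Wy\|\le\varepsilon$, then $w_i=k_i(Wy)_i$ with $0\le k_i\le\kappa$, and so $\|w\|^2\le\kappa\,w^\top Wy$. In that case the function \eqref{eq:V} satisfies, by \eqref{eq:bound},
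\begin{align*}
\dot V&=(2y-\kappa Wy)^\top(w-y)\\
&=-\|w-y\|^2-\bigl(\kappa\,w^\top Wy-\|w\|^2\bigr)-\bigl(\|y\|^2-\kappa\,y^\top Wy\bigr)
\;\le\;-(1-\kappa\lambda)\|y\|^2 .
\end{align*}
Also $\frac12\|y\|^2\le V(y)\le C\|y\|^2$ for all $y$, where $C:=1+\kappa\|W\|/2$. On the ellipsoid $V<\varepsilon^2/(2\|W\|^2)$ we thus have $\|Wy\|<\varepsilon$ and $\dot V\le-(1-\kappa\lambda)V/C$. A trajectory that starts in this ellipsoid therefore stays in it, and
\[
\|y(t)\|^2\le2C\,e^{-(1-\kappa\lambda)t/C}\,\|y(0)\|^2 .\qedhere
\]
\end{proof}

\subsection*{The global estimate}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $u:=Wx$. The formula
\[
x(t)=e^{-t}x(0)+\int_0^te^{s-t}\,\Phi(u(s))\,\de s
\]
expresses $x(t)$ as a weighted average of $x(0)$ and past values of $\Phi(u)$. Hence $x$, $\dot x$ and $u$ are bounded. Choose $M$ with $u(t)\in[-M,M]^n$ for all $t$, and put $K:=[\phi(-M),\phi(M)]\subseteq\mathcal I$. Suppose first that $x(0)\in\mathcal I^n$. After enlarging $M$ we have $x(0)\in K^n$, and then the average $x(t)$ also lies in $K^n$.

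Since $\phi$ is weakly increasing and $\phi(g(z))=z$, we have $g(z)<h$ if $z<\phi(h)$, and $g(z)>h$ if $z>\phi(h)$. Taking $h=g(z')$ shows that $g$ is increasing. It is thus bounded on $K$, and $R$ is continuous on $K^n\times[-M,M]^n$. Taking $h=u_i$ shows that the $i$th integral in \eqref{eq:R} is positive unless $x_i=\phi(u_i)$.

The right derivative of $\int_{\X_0}^{x_i(t)}g$ is $\dot x_i=\phi(u_i)-x_i$ times the limit of $g$ at $x_i$ from the side of $\phi(u_i)$, and is zero if $\dot x_i=0$. As $g$ is increasing, this is at most $\int_{x_i}^{\phi(u_i)}g$. By the symmetry of $W$,
\begin{equation}\label{eq:diss}
\dot E\le-u^\top\bigl(\Phi(u)-x\bigr)+\sum_{i=1}^n\int_{x_i}^{\phi(u_i)}g(z)\,\de z=-R(x,u)\le0 .
\end{equation}
The function $E(x(t))$ is Lipschitz and bounded, so integration gives $\int_0^\infty R(x,u)\,\de t<\infty$. The integrand is uniformly continuous, because $\dot x$ is bounded. A uniformly continuous integrable function on $[0,\infty)$ tends to zero \citep[Barbalat's lemma;][Lemma~8.2]{K02}. Every limit point $x^*$ of the trajectory thus satisfies $R(x^*,Wx^*)=0$, that is, $x^*=\Phi(Wx^*)$. Since the trajectory is bounded, its distance to the set of equilibria tends to zero.

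For any other initial state, choose $a$ with $x(0)-a\in K^n$ and put $\tilde x:=x-e^{-t}a$, keeping $u=Wx$. Then $\dot{\tilde x}=\Phi(u)-\tilde x$, so $\tilde x$ stays in $K^n$. The computation \eqref{eq:diss} bounds the right derivative of $E(\tilde x)$ by $-R(\tilde x,u)+e^{-t}a^\top W\dot{\tilde x}$. The extra term is integrable and $\tilde x-x\to0$, so the conclusion is unchanged.
\end{proof}

\subsection*{On memories with a general overlap}

Theorems~4 and~5 of \citet{BBBZ24} replace the overlap $p^2n$ in Assumption~\ref{as:mem} by
\begin{equation}\label{eq:overlap}
{\xi^\mu}^\top\xi^\nu=prn\quad(\mu\ne\nu),\qquad r\in[0,1).
\end{equation}
With $\alpha$ as before, the design becomes
\begin{equation}\label{eq:Wgen}
W:=\frac{\alpha}{p(1-r)n}\sum_{\mu=1}^Pv^\mu{v^\mu}^\top+\frac\gamma n\one\one^\top,\qquad
v^\mu:=\xi^\mu-\beta\one,\quad\beta:=\frac{p\,\X_r}{\X_p},\quad\gamma:=\frac{\I_\beta}{\X_p}.
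\end{equation}
Define
\begin{equation}\label{eq:poly}
b:=\I_0-\alpha\X_0,\quad c:=\frac{\alpha(p-r)}{(1-r)\X_p},\quad d:=c\,\X_\beta,\quad
\mathcal P(z):=(z-\alpha)(z-\gamma+Pd)-Pbc .
\end{equation}
These are the quantities of their Theorem~5, except that the denominators of $c$ and $d$ are printed there with $1-p$ in place of $1-r$. Remark~\ref{rem:factor} shows that the change is necessary.

\begin{theorem}[General overlap]\label{thm:gen}
In the setting of Section~\ref{sec:model}, with the overlap \eqref{eq:overlap} and the matrix \eqref{eq:Wgen}, every $\bar\xi^\mu$ is an equilibrium of \eqref{eq:FR}. Let $\lambda$ be the largest among $\alpha$ and the real roots of $\mathcal P$, if there are any. If $\lambda\max\{\phi'(\I_0),\phi'(\I_1)\}<1$, then every $\bar\xi^\mu$ is locally exponentially stable.
\end{theorem}

\begin{proof}
The product ${\xi^\nu}^\top\bar\xi^\mu$ equals $pn\X_r$ for $\nu\ne\mu$ and $pn\X_1$ for $\nu=\mu$, while $\beta\one^\top\bar\xi^\mu=\beta n\X_p=pn\X_r$. Hence ${v^\nu}^\top\bar\xi^\mu$ vanishes for $\nu\neq\mu$ and equals $pn(1-r)(\X_1-\X_0)$ for $\nu=\mu$. It follows that
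\[
W\bar\xi^\mu=(\I_1-\I_0)v^\mu+\I_\beta\one=\bar u^\mu ,
\]
which proves the first claim.

Next, $\bar u^\mu=\alpha\bar\xi^\mu+b\one$. Moreover, ${v^\mu}^\top\one=n(p-\beta)=np(p-r)(\X_1-\X_0)/\X_p$ and $(\X_1-\X_0)v^\mu=\bar\xi^\mu-\X_\beta\one$. We obtain the two relations from which the original proof also starts:
\[
(W-\alpha I_n)\bar\xi^\mu=b\one,\qquad \bigl(W-(\gamma-Pd)I_n\bigr)\one=c\sum_{\mu=1}^P\bar\xi^\mu .
\]
Applying $W-\alpha I_n$ to the second gives $\mathcal P(W)\one=0$. Thus $\mathcal P(W)(W-\alpha I_n)$ annihilates $\one$ and every $\bar\xi^\mu$. The span of these vectors contains the range of $W$, so
\[
\mathcal P(W)\,(W-\alpha I_n)\,W=0 .
\]
Each eigenvalue of the symmetric matrix $W$ is therefore $0$, $\alpha$ or a real root of $\mathcal P$, and $y^\top Wy\le\lambda\|y\|^2$ for all $y$. With this $\lambda$, and this bound in place of \eqref{eq:bound}, the proof of Theorem~\ref{thm:local} applies unchanged.
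\end{proof}

Theorem~\ref{thm:global} also holds for \eqref{eq:Wgen}, since its proof uses no property of $W$ except symmetry.

\begin{remark}[The factor $1-r$]\label{rem:factor}
Take $n=8$ and two memories with supports $\{1,2\}$ and $\{1,3\}$, so that $p=\frac14$ and $r=\frac12$. Let $(\I_0,\X_0)=(-\frac32,1)$ and $(\I_1,\X_1)=(\frac52,5)$, and let $\phi$ be affine with slope $\frac12$ near both currents. Then $\alpha=1$, $\beta=\frac38$, $\gamma=0$ and $W=v^1{v^1}^\top+v^2{v^2}^\top$. Since $\|v^\mu\|^2=\frac{13}8$ and ${v^1}^\top v^2=\frac58$, the vector $v^1+v^2$ has eigenvalue $\frac94$, which is the larger root of $\mathcal P$ in \eqref{eq:poly}. Near a memory the dynamics are exactly $\dot y=(\frac12W-I_n)y$, and this system is unstable. With $1-p$ in the denominators, the roots would be $0$ and $\frac{11}6$, and the criterion would wrongly predict stability. For $r=p$ the two versions coincide.
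\end{remark}

\end{document}
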